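# Logit Shocks Break the Curse of Dimensionality in the Dynamic Principal-Agent Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal learns a contract from outcomes alone, facing an agent with $n$ hidden actions, $m$ outcomes and a randomly perturbed utility. For unrestricted costs and outcome distributions, the known guarantees grow exponentially in $m$ or in $n$. We prove that logit shocks of scale $1/\beta$ remove both exponentials: $\tilde O(e^{4\beta}m^4n^5\varepsilon^{-2})$ rounds suffice to learn the utility of every contract to accuracy $\varepsilon$. No ordering, separation or kernel-norm hypothesis is needed. The algorithm uses a low-rank kernel that is determined by the hidden actions but can be measured from outcomes. At fixed $\beta$ its regret is $\mathrm{poly}(m,n)\,\tilde O(T^{2/3})$, improving to $\mathrm{poly}(m,n)\,\tilde O(\sqrt T)$ when the optimum is nondegenerate. We then prove that $2/3$ is the smallest exponent that any algorithm can guarantee with a polynomial coefficient. Neither the dependence on $n$ nor the exponential dependence on $\beta$ can be removed, and a scalar shock does not suffice.

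## 1. Introduction

In the principal-agent problem, a principal pays for the outcome of a task while the action behind it stays hidden [2]. If the agent's costs and abilities are unknown, the contract must be learned by trial. In the worst case the number of trials is exponential in the number of outcomes [4, 5].

Mallick, Vora, Grammatico and Mohajerin Esfahani [1] recently proposed that random shocks to the agent's utility make learning easier. They show that shocks make the principal's utility continuous. Their regret bound needs the further hypothesis that this utility lies in the reproducing kernel Hilbert space (RKHS) of the arcsine kernel. That hypothesis is not derived from the model, and the bound remains exponential in the number of outcomes. This paper asks whether the shocks alone can make learning tractable.

Formally, the principal posts a contract $x\in\mathcal X:=[0,1]^m$ in each round. An action $a\in\mathcal A$ has an outcome distribution $p(a)$ in the probability simplex $\Delta_m$ and a cost $c(a)\in\mathbb R$. As in [1], the agent draws a fresh shock $w$ and plays
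$$a^\star(x,w)\in\arg\max_{a\in\mathcal A}\big\{\langle x,p(a)\rangle-c(a)+\langle w,\varphi(a)\rangle\big\},\tag{1}$$
where $\varphi$ embeds the actions in a Euclidean space. The principal knows the outcome values $v\in[0,1]^m$, but not $p$ or $c$. It observes only an outcome drawn from $q(x):=\mathbb E_w[p(a^\star(x,w))]$. Its utility and regret are
$$U(x):=\langle v-x,q(x)\rangle,\qquad R_T:=T\max_{\mathcal X}U-\sum_{t=1}^TU(x_t).$$
A contract $x$ is *$\varepsilon$-optimal* if $U(x)\ge\max U-\varepsilon$. We seek guarantees that are polynomial in both $m$ and $n:=|\mathcal A|$.

### 1.1 Related literature

*Learning contracts.* The bandit formulation is due to Ho, Slivkins and Vaughan [3]. Unrestricted agents are treated in [4, 5]. Polynomial sample bounds are known for a constant number of actions [6, 8], and under stochastic dominance with diminishing returns [7].

*Logit followers.* The logit model is the standard random-utility model [9]. Chen, Wang and Yang [10] learn against a logit follower whose actions are observed. For quantal Stackelberg games, Zhang [11] excludes $\sqrt T$ bounds that are jointly polynomial in all parameters, including the follower's rationality. Our regret lower bound holds at fixed rationality.

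*Sums of ridge functions.* Our problem leads to a positive sum of exponentials. Liu [12] learns separated sums of Lipschitz ridge functions from queries in $\mathbb R^m$. Contracts are confined to a cube, where recovering even one general ridge function suffers from the curse of dimensionality [13].

*Borrowed ideas.* The positive definiteness of the kernel in (3) is classical [14]. Our stopping rule is a noisy analogue of flat extensions of moment matrices [15] and of closure tests in automata learning [16]. Controlling an exponential through the residual of its differential equation is standard for Krylov methods [17]. The determinant argument is the information-gain argument of [18]. A $T^{2/3}$ barrier caused by informative but costly actions also appears in sparse linear bandits [19].

### 1.2 Contributions

(i) **Algorithm: polynomial learning with hidden actions.** For every logit agent, we learn $U$ uniformly to accuracy $\varepsilon$ in $\tilde O(e^{4\beta}m^4n^5\varepsilon^{-2})$ rounds, without knowing $n$ (Theorem 3.5). This gives regret bounds polynomial in $m$ and $n$ (Corollary 3.6). The method also covers continuous action spaces (Corollary 3.7), a case left open in [1].

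(ii) **Lower bound: the exact polynomial regret exponent.** At every fixed $\beta\ge24$, no algorithm has regret $\mathrm{poly}(m,n)\,T^\alpha$ with $\alpha<2/3$ (Theorem 4.1). In particular, every worst-case $\sqrt T$ bound carries a superpolynomial factor.

(iii) **Modeling: which shocks help.** Dependence on $n$ and exponential dependence on $\beta$ are both necessary. Under the scalar embedding suggested in [1], exponentially many rounds can be needed with only three actions (Proposition 4.3). Continuity of $U$ therefore does not imply tractability.

To our knowledge, (i) is the first guarantee polynomial in both $m$ and $n$ that places no restriction on $p$ or $c$. It concerns logit agents, and we make no claim for deterministic agents.

## 2. Principal-Agent Feedback Model

**Assumption 2.1 (Logit agent).** In (1), $\varphi(a)$ is the unit vector $e_a\in\mathbb R^n$. The coordinates of $w$ are independent Gumbel variables of scale $1/\beta$, where $\beta\ge1$ is known.

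The agent then plays $a$ with probability proportional to $e^{\beta(\langle x,p(a)\rangle-c(a))}$ [9]. Let $\mu$ be the law of $p(a^\star(0,w))$, a probability measure on $\Delta_m$ with at most $n$ atoms. Then
$$Z(x):=\int e^{\beta\langle x,p\rangle}\,d\mu(p),\qquad q(x)=\frac{\nabla Z(x)}{\beta Z(x)}.\tag{2}$$
Note that $Z(0)=1$ and $1\le Z\le e^\beta$ on $\mathcal X$. The notation $\tilde O$ hides fixed powers of $\beta$ and of the logarithms of $m,n,T,1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability.

### 2.1 State-of-the-art results

Ai, Simchi-Levi and Zhong [5] show that, for fixed $m$, the minimax regret over all agents is of order $T^{m/(m+1)}$ up to logarithms. Their upper bound covers (1) and corresponds to about $\varepsilon^{-(m+1)}$ rounds. For deterministic agents, Bacchiocchi et al. [6] obtain regret $\tilde O(m^nT^{4/5})$. Under their RKHS hypothesis, Mallick et al. [1] obtain $O(\sqrt T(\log T)^{m+1})$. Each bound becomes nontrivial only at a horizon exponential in $m$ or in $n$.

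### 2.2 Main technical challenges

Smoothness alone cannot give a polynomial bound. The derivatives of $Z$ obey the same bounds for every $n$, yet Proposition 4.3 shows that the sample complexity must depend on $n$. Recovering the actions is not possible either, since they may be arbitrarily close together or arbitrarily rare. The principal must instead certify that no undetected action matters at any of the exponentially many contracts it has never tried.

## 3. Main Result I: The Agent's Kernel and Polynomial Learning

### 3.1 Kernel design

Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. Define
$$\psi_x(p):=e^{\beta\langle x,p\rangle/2},\qquad K(x,y):=\langle\psi_x,\psi_y\rangle_\mu=Z\Big(\frac{x+y}2\Big).\tag{3}$$
The kernel $K$ is positive semidefinite and has rank at most $n$. It is unknown, but the next two lemmas show that outcomes reveal its values and its first two derivatives. Their proofs are in Appendix A.

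**Lemma 3.1 (Differentiation).** Let $k\ge20\beta$ be an integer and $L:=8k^3$. There are nodes $t_0,\dots,t_k\in[0,1]$ and polynomials $\ell_0,\dots,\ell_k$ such that, for all $t\in[0,1]$ and $|s|\le\beta$,
$$\sum_j|\ell_j'(t)|\le L,\qquad\Big|se^{st}-\sum_j\ell'_j(t)e^{st_j}\Big|\le2^{-k}.$$

For $u\in[-1,1]^m$, put $Z_j(y;u):=\int\langle u,p\rangle^je^{\beta\langle y,p\rangle}d\mu(p)$.

**Lemma 3.2 (Probe).** Let $y\in\mathcal X$ and $\eta\in(0,1)$, and suppose that $k\ge20\beta$ and $2^{-k}\le\eta e^{-\beta}/(2m)$. Using
$$O\big(e^{2\beta}\beta^2m^4k^7\eta^{-2}\log(mk/\delta')\big)$$
rounds, the principal can estimate $Z_j(y;u)$ to within $\eta$, simultaneously for $j=0,1,2$ and all $u\in[-1,1]^m$, with probability at least $1-\delta'$.

### 3.2 Description of the algorithm

The algorithm maintains a list $D=(z_1,z_2,\dots)$ of at most $N$ contracts, where the budget $N$ is found by doubling. Given $N$ and $\varepsilon\in(0,1]$, set
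$$L=8k^3,\qquad\rho=6\beta L,\qquad\lambda=\frac{\varepsilon}{75L\rho^3e^\beta\sqrt N},\qquad\theta=\rho^2\lambda,\tag{4}$$
where $k\ge20\beta$ is the least integer for which
$$2^{-k}\le\frac{\lambda e^{-\beta}}{4mN}.\tag{5}$$
Thus $k=O(\beta+\log(mN/\varepsilon))$.

For $b\in\mathbb R^{|D|}$, let $\Psi b:=\sum_ib_i\psi_{z_i}$. The functions $\psi_{z_i}$ and $\langle u,p\rangle\psi_{z_i}$ have the Gram matrix
$$G_u=\begin{pmatrix}G^0&G^1_u\\G^1_u&G^2_u\end{pmatrix},\qquad(G^j_u)_{il}=Z_j\Big(\frac{z_i+z_l}2;u\Big).$$
Probing all midpoints with $\eta=\lambda/(2N)$ gives symmetric estimates $\hat G_u$. If the probes succeed, then
$$\|\hat G_u-G_u\|_{\rm op}\le\lambda\qquad\text{for all }u\in[-1,1]^m.\tag{6}$$

*Acquisition function.* Fix an index $i$ and a contract $x$. Put
$$u=x-z_i,\qquad y_t=z_i+tu,\qquad M(p)=\tfrac\beta2\langle u,p\rangle.$$
Then $|M|\le\beta/2$ and $\partial_t\psi_{y_t}=M\psi_{y_t}$. We measure how well a path $h_t=\Psi b(t)$ can solve this equation. Its defect $f_t:=\dot h_t-Mh_t$ satisfies
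$$\|f_t\|^2=\xi(t)^\top G_u\,\xi(t),\qquad\xi(t):=\big(\dot b(t),-\tfrac\beta2b(t)\big).$$
Accordingly, define
$$J_i(x):=\min\Big\{\int_0^1\xi(t)^\top(\hat G_u+2\lambda I)\,\xi(t)\,dt:\ b\in H^1([0,1];\mathbb R^{|D|}),\ b(0)=e_i\Big\}.\tag{7}$$
This is a linear-quadratic control problem. It uses only the midpoint probes and needs no observation at $x$. Under (6) it is coercive and has a unique minimizer $b^i$, with associated $\xi^i$.

*Estimator.* With $\bar b:=b^1(1)$, define
$$\hat K_i(x):=e_i^\top\hat G^0b^i(1)-\int_0^1\big(b^i(1-t),0\big)^\top\hat G_{x-z_i}\,\xi^i(t)\,dt,$$
$$\hat Z(x):=2\sum_i\bar b_i\hat K_i(x)-\bar b^\top\hat G^0\bar b,\qquad\hat U(x):=\frac{\sum_j\ell_j'(0)\,\hat Z\big(x+t_j(v-x)\big)}{\beta\max\{1,\hat Z(x)\}}.$$

**Algorithm 1 (Midpoint Kernel Exploration).** For $N=2,4,8,\dots$:

1. Set the parameters by (4) and (5), and let $D=(0)$.
2. Probe every midpoint $(z_i+z_l)/2$ not yet probed under this budget, with accuracy $\lambda/(2N)$ and failure probability $\delta/N^3$.
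3. If $J_i(x)\le\theta$ for all $i\le|D|$ and all $x\in\mathcal X$, return $\hat U$.
4. Otherwise choose $(i,x)$ with $J_i(x)>\theta$. If $|D|+k+1>N$, pass to the next budget. If not, append $y_{t_0},\dots,y_{t_k}$ to $D$ and go to step 2.

If some $\hat G_u+2\lambda I$ is not positive definite, a probe has failed, and the algorithm stops with an arbitrary output.

### 3.3 Sample complexity and regret bound

We first show that the stopping rule is sound for every probability measure $\mu$ on $\Delta_m$. Positivity of $\mu$ is essential here, because it turns a small measured integral of $f_t^2$ into a bound on the size of $f_t$.

**Proposition 3.3 (Certificate).** Suppose that (6) holds and that $J_i(x)\le\theta$ for all $i$ and $x$. Then, on all of $\mathcal X$,
$$|\hat Z-Z|\le\Delta:=\frac{\varepsilon}{3L},\qquad|\hat U-U|\le\varepsilon.$$

*Proof.* The proof has three steps.

*Step 1: a small defect gives a small residual.* Fix $(i,x)$ and let $b=b^i$. By (6), $\hat G_u+2\lambda I\succeq G_u+\lambda I$. Hence
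$$\int_0^1\|f_t\|^2dt\le\theta,\qquad\int_0^1|\xi(t)|^2dt\le\rho^2,\qquad|b(t)|\le1+\rho\le2\rho.$$
The residual $r_t:=\psi_{y_t}-h_t$ satisfies $r_0=0$ and
$$\dot r_t=Mr_t-f_t.\tag{8}$$
Therefore $r_t=-\int_0^te^{(t-s)M}f_s\,ds$, and $\|r_t\|\le e^{\beta/2}\sqrt\theta$.

*Step 2: the error in $Z$ is of second order.* Multiplication by $M$ is self-adjoint, so
$$\frac d{dt}\langle\psi_{y_{1-t}},h_t\rangle_\mu=\langle\psi_{y_{1-t}},f_t\rangle_\mu.$$
Integrate over $[0,1]$ and substitute $\psi_{y_{1-t}}=h_{1-t}+r_{1-t}$. This gives
$$K(z_i,x)=\langle\psi_{z_i},h_1\rangle_\mu-\int_0^1\langle h_{1-t},f_t\rangle_\mu\,dt-\int_0^1\langle r_{1-t},f_t\rangle_\mu\,dt.$$
By (6), the two terms of $\hat K_i(x)$ estimate the first two terms on the right with errors at most $2\rho\lambda$ and $2\rho^2\lambda$. The last term has absolute value at most $e^{\beta/2}\theta$ by Step 1. Thus
$$|\hat K_i(x)-K(z_i,x)|\le5e^{\beta/2}\theta\qquad\text{for every }i.$$
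Next, expanding the square gives
$$Z(x)=\|\psi_x\|^2=2\sum_i\bar b_iK(z_i,x)-\bar b^\top G^0\bar b+\|\psi_x-\Psi\bar b\|^2.$$
Step 1 with $i=1$ bounds the last term by $e^\beta\theta$ and gives $\|\bar b\|_1\le2\rho\sqrt N$. Consequently,
$$|\hat Z(x)-Z(x)|\le20\rho\sqrt Ne^{\beta/2}\theta+4\theta+e^\beta\theta\le25\rho\sqrt Ne^\beta\theta=\Delta.$$

*Step 3: from $Z$ to $U$.* Apply Lemma 3.1 at $t=0$ with $s=\beta\langle v-x,p\rangle$, multiply by $e^{\beta\langle x,p\rangle}$, and integrate. By (5),
$$\Big|\beta Z(x)U(x)-\sum_j\ell_j'(0)Z\big(x+t_j(v-x)\big)\Big|\le e^\beta2^{-k}\le\Delta.$$
All the points $x+t_j(v-x)$ lie in $\mathcal X$. The numerator of $\hat U(x)$ is therefore within $(L+1)\Delta$ of $\beta Z(x)U(x)$. Also, $\max\{1,\hat Z(x)\}$ is at least $1$ and is within $\Delta$ of $Z(x)$. Since $|U|\le1$, we obtain $|\hat U-U|\le(L+2)\Delta\le\varepsilon$. ∎

Next we show that each failure of the stopping test adds information. Let $K_D:=(K(z_i,z_l))_{i,l}$, and define the maximum information gain
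$$\gamma_N:=\sup_{|D|\le N}\log_2\det(I+K_D/\lambda).$$

**Proposition 3.4 (Progress).** If (6) holds throughout, every enlargement of $D$ at least doubles $\det(I+K_D/\lambda)$. Hence the run with budget $N$ returns an estimate whenever
$$N\ge(k+1)(\gamma_N+2).\tag{9}$$

*Proof.* For $g\in L^2(\mu)$, put
$$\sigma(g)^2:=\min_b\big\{\|g-\Psi b\|^2+\lambda|b|^2\big\}=\big\langle g,(I+\Psi\Psi^*/\lambda)^{-1}g\big\rangle_\mu.$$
Then $\sigma$ is a norm, $\sigma(g)\le\|g\|$, and the minimizer is a bounded linear function of $g$. By the matrix determinant lemma, appending a contract $y$ multiplies $\det(I+K_D/\lambda)$ by $1+\sigma(\psi_y)^2/\lambda$. In particular, appending points never decreases the determinant. It thus suffices to show that one of the new points has $\sigma(\psi_{y_{t_j}})^2>\lambda$ with respect to the old list.

Suppose that none does. Apply Lemma 3.1 with $s=M(p)$ and multiply by $\psi_{z_i}(p)$. For every $t\in[0,1]$,
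$$\sigma(\partial_t\psi_{y_t})\le L\sqrt\lambda+e^{\beta/2}2^{-k}\le2L\sqrt\lambda.$$
Let $\dot b(t)$ be the minimizer defining $\sigma(\partial_t\psi_{y_t})$, and let $b(0)=e_i$. For this path, $|\dot b|\le2L$ and $\|\dot r_t\|\le2L\sqrt\lambda$. Integration gives $|b|\le3L$ and $\|r_t\|\le2L\sqrt\lambda$.

It follows that $|\xi|^2\le7\beta^2L^2$ and, by (8), that $\|f_t\|\le3\beta L\sqrt\lambda$. Since $\hat G_u+2\lambda I\preceq G_u+3\lambda I$,
$$J_i(x)\le(9+21)\beta^2L^2\lambda<\theta.$$
This contradicts the choice of $(i,x)$.

There are therefore at most $\gamma_N$ enlargements, each of $k+1$ points. Under (9), step 4 never passes to the next budget. ∎

**Theorem 3.5 (Polynomial sample complexity).** Under Assumption 2.1, with probability at least $1-\delta$, Algorithm 1 stops after
$$\tilde O\big(e^{4\beta}m^4n^5\varepsilon^{-2}\big)$$
rounds and returns $\hat U$ with $\sup_{\mathcal X}|\hat U-U|\le\varepsilon$. The algorithm does not need to know $n$.

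*Proof.* Budget $N$ uses at most $N^2$ probes, each on fresh rounds. The probability that any probe fails is at most $\sum_{N=2,4,\dots}\delta/N=\delta$. Assume that none fails. Proposition 3.3 then gives the accuracy.

The matrix $K_D$ has rank at most $n$ and trace at most $Ne^\beta$. By (5),
$$\gamma_N\le n\log_2(1+Ne^\beta/\lambda)\le nk.$$
Since $k=O(\beta+\log(mN/\varepsilon))$, condition (9) holds at some budget $N=\tilde O(n)$.

Under budget $N$ we have $\eta^{-2}=4N^2/\lambda^2=\tilde O(e^{2\beta}N^3\varepsilon^{-2})$. By Lemma 3.2, the probes for this budget take $\tilde O(e^{4\beta}m^4N^5\varepsilon^{-2})$ rounds. Summing over the budgets completes the proof. ∎

**Corollary 3.6 (Polynomial regret).** Let $\Gamma:=e^{4\beta}m^4n^5$. Under Assumption 2.1, each of the following is achievable with probability at least $1-\delta$.

(i) $R_T=\tilde O(\Gamma^{1/3}T^{2/3})$ if $n$ is known, and $R_T=\tilde O(\Gamma T^{2/3})$ otherwise.

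(ii) $R_T=\tilde O\big((\Gamma+m^4/\kappa)\sqrt T\big)$ if some $x^\star$ satisfies $U(x^\star)-U(x)\ge\kappa\|x-x^\star\|_\infty^2$ on $\mathcal X$. Neither $n$ nor $\kappa>0$ needs to be known.

*Proof.* (i) Run Algorithm 1, then commit to a contract that maximizes $\hat U$ to within $\varepsilon$. The regret is $\tilde O(\Gamma\varepsilon^{-2})+3\varepsilon T$. Take $\varepsilon=(\Gamma/T)^{1/3}$ or $\varepsilon=T^{-1/3}$, respectively. The first claim is trivial if $\Gamma>T$.

(ii) Run Algorithm 1 with $\varepsilon=T^{-1/4}$. Choose a probability measure $\nu$ on $\Delta_m$ whose function $Z_\nu$, defined as in (2), is uniformly within $\Delta$ of $\hat Z$. The measure $\mu$ is one such choice. Commit to a maximizer $\hat x$ of the corresponding utility $U_\nu$.

The difference $E=Z_\nu-Z$ satisfies $|E|\le2\Delta$. Applying Lemma 3.1 along coordinate lines, first to $E$ and then to $\partial_lE$, gives $|\partial_lE|\le4L\Delta$ and $|\partial_i\partial_lE|\le6L^2\Delta$. Both $Z$ and $Z_\nu$ are at least $1$, and their partial derivatives of order $j$ are at most $\beta^j$ times their values. By (2) and the quotient rule, $U_\nu-U$ is therefore $\Lambda$-Lipschitz in $\|\cdot\|_\infty$ with $\Lambda=\tilde O(m^2\varepsilon)$. Hence
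$$\kappa\|\hat x-x^\star\|_\infty^2\le U(x^\star)-U(\hat x)\le\Lambda\|\hat x-x^\star\|_\infty.$$
Each round after commitment costs at most $\Lambda^2/\kappa$, which proves the claim. ∎

Taking $\delta=1/T$ gives the same bounds in expectation. Propositions 3.3 and 3.4 do not use finiteness of $\mathcal A$, so the method extends further.

**Corollary 3.7 (Continuous actions).** Fix $\beta$, $d$ and $H$. Let $\mathcal A=[0,1]^d$, let $c$ be bounded and measurable, and suppose that $\|p(a)-p(a')\|_1\le H\|a-a'\|_\infty$. Let the agent choose its action with density proportional to $e^{\beta(\langle x,p(a)\rangle-c(a))}$. Then $U$ can be learned uniformly to accuracy $\varepsilon$, with probability at least $1-\delta$, in $m^4\varepsilon^{-4d-4}\,\mathrm{polylog}(m/(\varepsilon\delta))$ rounds.

*Proof.* Run Algorithm 1 with $\lambda=(\varepsilon/(21L\rho e^\beta))^2$ and the simpler estimator $\hat Z(x)=\bar b^\top\hat G^0\bar b$. Step 1 of Proposition 3.3 gives
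$$|\hat Z-Z|\le4\theta+2e^\beta\sqrt\theta+e^\beta\theta\le7e^\beta\sqrt\theta=\Delta.$$
Step 3 and Proposition 3.4 are unchanged.

Let $g=\lceil2\beta e^{\beta/2}H\sqrt{(k+1)/\lambda}\,\rceil$. Partition the support of $\mu$ into at most $g^d$ cells of $\ell_1$-diameter at most $H/g$. Each $\psi_x$ is within squared distance $\lambda/(4(k+1))$ of the space of functions that are constant on cells. Orthogonal projection onto this space splits $K_D$ into two positive semidefinite matrices. One has rank at most $g^d$, and the other has trace at most $N\lambda/(4(k+1))$. Thus
$$\gamma_N\le g^dk+\frac N{2(k+1)}.$$
Condition (9) now holds at some $N\le\varepsilon^{-d}\,\mathrm{polylog}(m/\varepsilon)$. Up to logarithmic factors, the probes take $m^4N^4\lambda^{-2}$ rounds. ∎

## 4. Main Result II: Optimality of the Exponent 2/3

Algorithm 1 posts contracts that are informative but may be far from optimal. We now show that this cost is unavoidable. In this section $k\ge2$ is a fixed integer, and $C$ denotes positive constants that depend only on $\beta$ and $k$. Other symbols from Section 3 are reused.

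**Theorem 4.1 (Regret lower bound).** Fix $\beta\ge24$ and $k\ge2$. Let $d\ge2k$, $m=2d+2$ and $d^3\le T\le\binom dk^3$. Every algorithm has
$$\mathbb E[R_T]\ge\frac{T^{2/3}}{Cm^2}$$
against some logit agent with $m$ outcomes and at most $7d+2^k+3$ actions. Consequently, no algorithm guarantees $\mathbb E[R_T]\le\mathrm{poly}(m,n)\,T^\alpha$ for any $\alpha<2/3$.

We first build an agent with many isolated optimal contracts. We then improve one of them without changing the outcome distribution at any of the others.

### 4.1 An agent with many optimal contracts

The outcomes are $\mathsf h$ (high), $\mathsf l$ (low) and $2d$ *signals* $i^+,i^-$ for $i\in[d]$. Let $v=e_{\mathsf h}$. For $\xi\in\mathbb R_+^{2d}$ with $\|\xi\|_1\le2$ and for $|r|\le4$, let $[\xi,r]$ be the action with signal probabilities $\xi/\beta$ and
$$p_{\mathsf h}=\frac12+\frac r\beta,\qquad p_{\mathsf l}=\frac12-\frac{r+\|\xi\|_1}\beta.$$
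Both of these probabilities are at least $1/4$.

We specify the cost $c$ of an action through its *weight* $\omega=e^{-\beta c}$. We also leave $Z$ unnormalized, which does not affect $q$. With $y=\beta\langle x,p\rangle$ and $F_r(y):=(r-y)e^y$, summing over actions gives
$$Z(x)=\sum\omega e^y,\qquad W(x):=\beta Z(x)\big(U(x)-\tfrac12\big)=\sum\omega F_r(y).$$
On the face $\mathcal F:=\{x_{\mathsf h}=x_{\mathsf l}=0\}$ we have $y=\langle x,\xi\rangle$.

For $A\subseteq[d]$, define $x^A\in\mathcal F$ by $x^A_{i^+}=\mathbf 1\{i\in A\}$ and $x^A_{i^-}=1-x^A_{i^+}$. Let $S$ be either $S_{\rm all}:=\{x^A:A\subseteq[d]\}$ or $S_k:=\{x^A:|A|=k\}$, and put
$$\varrho(x):=\min\{1,\operatorname{dist}_{\ell_1}(x,S)\}.$$
The *core actions* are:

- (a) for each signal $j$, the action $[e_j,4]$ with weight $1$ and the action $[e_j/10,0]$ with weight $\omega_0:=10(3e-4)e^{-1/10}$;
- (b) for each $i$, the action $[e_{i^+}+e_{i^-},2]$ with weight $1$;
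- (c) only if $S=S_k$, the action $[\frac1d\sum_ie_{i^+},\,1+\frac kd]$ with weight $d^2$.

**Lemma 4.2 (Many optima).** Add to the core any auxiliary actions of total weight at most $1$. Suppose that their contribution to $W$ is constant on $S$ and differs from that constant by at most $\varrho/16$ on $\mathcal F$. Then one further action, of weight at least $d^2$, can be added so that the resulting agent satisfies
$$d^2\le Z_0\le Cd^2,\qquad U_0=\tfrac12\ \text{ on }S,\qquad U_0\le\tfrac12-\frac{\varrho}{Cd^2}\ \text{ on }\mathcal X.$$

*Proof.* On $\mathcal F$, the actions (a) contribute $\sum_j\phi(x_j)$ to $W$, where $\phi(t)=F_4(t)+\omega_0F_0(t/10)$. We have $\phi(0)=\phi(1)=4$. On $[0,1]$,
$$\phi''(t)\ge2-0.21(3e-4)>1,$$
so $\phi(t)\le4-t(1-t)/2$.

Next, $F_r'(y)=(r-1-y)e^y$. Hence $F_r(y)\le F_r(r-1)-(y-r+1)^2/2$ for $y\ge0$ and $r\ge1$. This applies to the actions (b) and (c).

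The core contribution is therefore constant on $S$. On $\mathcal F$ it lies below that constant by at least
$$P(x)=\tfrac12\sum_jx_j(1-x_j)+\tfrac12\sum_i(x_{i^+}+x_{i^-}-1)^2+\tfrac12\Big(\sum_ix_{i^+}-k\Big)^2,$$
where the last term is omitted if $S=S_{\rm all}$.

We claim that $P\ge\varrho/8$. Let $\bar x$ be a vertex of $\mathcal F$ nearest to $x$. The first term of $P$ is at least $\|x-\bar x\|_1/4$. This proves the claim if $\bar x\in S$ or $\|x-\bar x\|_1\ge1/2$. Otherwise, one of the squared expressions is a nonzero integer at $\bar x$. It has absolute value at least $1/2$ at $x$, so $P\ge1/8$.

Thus the core and auxiliary actions together contribute a constant $W^\star$ on $S$, and at most $W^\star-\varrho/16$ on $\mathcal F$. Their total weight is at most $Cd^2$, and so is $|W^\star|$.

Add the action $[0,-W^\star/\Omega]$ with weight $\Omega$, a sufficiently large multiple of $d^2$. On $\mathcal F$ it contributes exactly $-W^\star$. Since $|W^\star/\Omega|\le1/2$, it contributes at most $-\Omega\beta/8$ to each of $\partial W/\partial x_{\mathsf h}$ and $\partial W/\partial x_{\mathsf l}$. The other actions contribute at most $Cd^2$, so both derivatives are at most $-1$ on $\mathcal X$. Hence $W_0=0$ on $S$ and $W_0\le-\varrho/16$ on $\mathcal X$. Dividing by $\beta Z_0$ completes the proof. ∎

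### 4.2 Proof of Theorem 4.1

*Step 1: the reference agent.* Take $S=S_k$. As auxiliary actions use $[e_j/k,0]$ with weight $1/(200d)$, for each signal $j$. Every point of $S$ has exactly $d$ coordinates equal to one, so their contribution is constant on $S$. We have $|F_0'|\le6$ on $[0,1]$ and $\operatorname{dist}_{\ell_1}(x,S)\le2d\varrho(x)$ on $\mathcal F$. The deviation is thus at most $0.06\varrho$, and Lemma 4.2 applies. Call the resulting agent $0$.

*Step 2: the alternatives.* Let $0<\eta\le1/(200d)$ and $B=1+e^{1/k}$. Put $\tau_+=1$ and $\tau_-=-e^{-1/k}$. For $|A|=k$, obtain agent $A$ from agent $0$ by three changes:

- for each $s\in\{+,-\}^A$, add $\big[\frac1k\sum_{i\in A}e_{i^{s_i}},\ \prod_{i\in A}\tau_{s_i}\big]$ with weight $\eta B^{-k}$;
- for each $i\in A$, reduce the weights of $[e_{i^+}/k,0]$ and $[e_{i^-}/k,0]$ by $\eta/B$;
- add $[0,0]$ with weight $\eta(k-1)$.

All weights stay positive, and there are at most $7d+2^k+3$ actions. Define
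$$\chi_i=\frac{e^{x_{i^+}/k}+e^{x_{i^-}/k}}B,\qquad\zeta_i=\frac{e^{x_{i^+}/k}-e^{(x_{i^-}-1)/k}}B,\qquad E=\prod_{i\in A}\chi_i-\sum_{i\in A}\chi_i+k-1.$$
On $\mathcal F$, the sums $\sum\omega e^y$, $\sum\omega\xi e^y$ and $\sum\omega re^y$ change by $\eta E$, $\eta\nabla E$ and $\eta\prod_{i\in A}\zeta_i$, respectively. These three sums determine $Z$ and $Zq$, because $p$ is affine in $(\xi,r)$.

On $S$ every $\chi_i$ equals $1$, so $E=0$ and $\nabla E=0$. Also $\zeta_i(x^{A'})=(1-e^{-1/k})\mathbf 1\{i\in A'\}$. It follows that $Z$ and $Zq$ are unchanged on $S\setminus\{x^A\}$, while
$$U_A(x^A)=\frac12+\frac{\eta(1-e^{-1/k})^k}{\beta Z_0(x^A)}\ge\frac12+\frac\eta{Cd^2}.\tag{10}$$

*Step 3: information per round.* The sets $V_A:=\{x:\|x-x^A\|_1<1\}$ are disjoint. The absolute weight changes sum to at most $C\eta$. The changes in $Z$ and $Zq$ are therefore bounded by $C\eta$ and $C\eta$-Lipschitz on $\mathcal X$, in the $\ell_1$ norm. They vanish on $S\setminus\{x^A\}$, and $Z_A\ge d^2$. Hence
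$$\|q_A(x)-q_0(x)\|_1\le C\eta d^{-2}\big(\varrho(x)+\mathbf 1_{V_A}(x)\big).\tag{11}$$
By Lemma 4.2 and (11), $U_A\le1/2$ outside $V_A$ once $\eta$ is below a small constant.

The actions (a) give every outcome probability at least $1/(Cd^2)$. Bounding relative entropy by the $\chi^2$ divergence, we obtain
$$\mathrm{KL}\big(q_0(x)\,\|\,q_A(x)\big)\le C\eta^2d^{-2}\big(\varrho(x)+\mathbf 1_{V_A}(x)\big).\tag{12}$$

*Step 4: change of measure.* We may assume that $\mathbb E_0[R_T]\le T^{2/3}$, since otherwise agent $0$ proves the bound. Lemma 4.2 then gives $\mathbb E_0\sum_t\varrho(x_t)\le Cd^2T^{2/3}$.

Let $T_A$ count the rounds spent in $V_A$. Some $A$ has $\mathbb E_0[T_A]\le T/\binom dk\le\min\{T^{2/3},T/4\}$. By (12) and the chain rule, the laws of the whole interaction satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le C\eta^2T^{2/3}.$$
Choose $\eta$ to be a sufficiently small constant multiple of $T^{-1/3}$. This is allowed because $T\ge d^3$, and it makes the divergence at most $1/8$. Pinsker's inequality gives $\mathbb E_A[T_A]\le T/2$. By (10),
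$$\mathbb E_A[R_T]\ge\frac T2\cdot\frac\eta{Cd^2},$$
which is the claimed bound.

For the last assertion, take $T=\binom dk^3$ and let $d\to\infty$. Then $m,n=O(d)$, while $T^{2/3-\alpha}$ has order $d^{k(2-3\alpha)}$. For large $k$ this exceeds any given polynomial in $d$. ∎

### 4.3 Necessity of the remaining factors

Below, a family of agents *needs $R$ rounds* if no algorithm using fewer rounds finds an $\varepsilon$-optimal contract with probability at least $2/3$ for every agent in the family.

**Proposition 4.3 (Necessary dependence).** The following hold for all sufficiently large even $m$.

(i) Fix $\beta\ge24$ and $k\ge2$. Logit agents with $O(m^k)$ actions need $m^{k/2}$ rounds at accuracy $\varepsilon=1/(Cm^2)$.

(ii) For $\beta$ above an absolute constant, logit agents with three actions need $e^{\Omega(\min\{m,\beta\})}$ rounds at accuracy $\varepsilon=1/500$.

(iii) Let $w$ be a scalar shock with a density and with $\mathbb P(|w|\ge0.003)\le1/25$. Let $\varphi(a_j)=(j-1)/3$, as in [1]. Then agents with three actions need $e^{\Omega(m)}$ rounds at accuracy $\varepsilon=1/500$.

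The proof is in Appendix A.3. Since $k$ is arbitrary, part (i) excludes every bound that is polynomial in $m$ and $1/\varepsilon$ and independent of $n$.

## 5. Limitations and Future Work

*Other shocks.* The kernel (3) relies on the Gumbel law. Proposition 4.3(iii) shows that some restriction on the shock is needed. Independent Gaussian shocks remain open.

*Known scale.* Theorem 3.5 assumes that $\beta$ is known. We do not know whether the same rate holds without this assumption.

*Computation and exponents.* Algorithm 1 makes $\tilde O(n)$ global searches of an acquisition function over $\mathcal X$, and we do not claim that these take polynomial time. The powers of $m$, $n$ and $e^\beta$, and the logarithmic factors, are not optimized.

*Range of costs.* Theorem 4.1 uses costs spread over a range of order $\log T$. The model of [1] permits this, but we have not proved the lower bound for costs confined to $[0,1]$.

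## Appendix A. Technical Proofs

### A.1 Proof of Lemma 3.1

Let $\mathsf T_i$ be the Chebyshev polynomials rescaled to $[0,1]$. Let $t_j$ be the zeros of $\mathsf T_{k+1}$, and let $\ell_j$ be their Lagrange polynomials. Discrete orthogonality gives
$$\ell_j(t)=\frac1{k+1}\Big(1+2\sum_{i=1}^k\mathsf T_i(t_j)\mathsf T_i(t)\Big),$$
so $|\ell_j|\le2$. Markov's polynomial inequality states that $\|P'\|_\infty\le2k^2\|P\|_\infty$ on $[0,1]$ when $\deg P\le k$. Thus $\sum_j|\ell_j'|\le4k^2(k+1)\le L$.

The differentiation formula is exact for polynomials of degree at most $k$. The remainder of the degree-$k$ Taylor expansion of $t\mapsto e^{st}$, and the derivative of that remainder, are bounded by $e^\beta\beta^{k+1}/k!$. Since $1\le\beta\le k/20$, the error is at most
$$(1+L)\frac{e^\beta\beta^{k+1}}{k!}\le9k^3\Big(\frac{e^{1.1}}{20}\Big)^k\le2^{-k}.\qquad∎$$

### A.2 Proof of Lemma 3.2

By (2), for every $z\in\mathcal X$,
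$$\beta^{-1}\log Z(z)=\int_0^1\langle z,q(tz)\rangle\,dt.$$
Post $tz$ with $t$ uniform on $[0,1]$, observe the outcome $i$, and record the $i$-th coordinate of $z$. This is an unbiased estimate of the left side, with values in $[0,1]$. Posting $z$ itself gives samples from $q(z)$.

Apply Hoeffding's inequality, with a union bound over $2^m$ sign vectors for the $\ell_1$ norm. Then $O((m+\log(1/\delta''))\zeta^{-2})$ rounds estimate $\beta^{-1}\log Z(z)$ to within $\zeta$, and $q(z)$ to within $\zeta$ in $\ell_1$, with probability at least $1-\delta''$. Take $\zeta=\eta/(4mL\beta e^\beta)$. The resulting estimates of $Z(z)$, and of $Z(z)q(z)$ in $\ell_1$, have error at most
$$2\beta e^\beta\zeta=\frac{\eta}{2mL}.$$
With $z=y$, this settles $j=0,1$.

For $j=2$, let $y^{l,t}$ be $y$ with its $l$-th coordinate replaced by $t$. Apply Lemma 3.1 with $s=\beta p_l$ at $t=y_l$, multiply by $p\,e^{\beta\langle y^{l,0},p\rangle}$, and integrate. This gives
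$$\Big\|\beta\int p_l\,p\,e^{\beta\langle y,p\rangle}d\mu-\sum_i\ell_i'(y_l)\,(Zq)(y^{l,t_i})\Big\|_1\le e^\beta2^{-k}\le\frac\eta{2m}.$$
Estimating $Zq$ at the $m(k+1)$ points $y^{l,t_i}$ therefore gives each column of $\int pp^\top e^{\beta\langle y,p\rangle}d\mu$ to within $\eta/m$ in $\ell_1$. This determines $Z_2(y;u)$ to within $\eta$ for all $u\in[-1,1]^m$. Taking $\delta''=\delta'/(1+m(k+1))$ gives the stated number of rounds. ∎

### A.3 Proof of Proposition 4.3

We use the outcomes of Section 4.1, with $m=2d+2$, and a standard testing bound. Let $s$ be uniform on $\{\pm1\}^d$. Suppose that agents $0$ and $s$ satisfy
$$\max U_s\ge\max U_0+2\varepsilon\ \text{ for all }s,\qquad\mathbb E_s\|q_s(x)-q_0(x)\|_1\le\pi\ \text{ for all }x.$$
Then an algorithm using $R$ rounds succeeds with probability at most
$$\pi(R+1/\varepsilon)\tag{13}$$
on average over $s$. Indeed, a round-by-round coupling with the run against agent $0$ fails with average probability at most $\pi R$. In that run, the output $\hat x$ is independent of $s$. Success requires $U_s(\hat x)-U_0(\hat x)\ge\varepsilon$, which has probability at most $\pi/\varepsilon$ by Markov's inequality.

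*Part (i).* Take $S=S_{\rm all}$. For every $k$-tuple of signals $(j_1,\dots,j_k)$, use the two auxiliary actions $[\frac1k\sum_le_{j_l},\pm1]$, each with weight $(2d)^{-k}/200$. On $\mathcal F$ they contribute $1/100$ times the average of $F_0(\frac1k\sum_lx_{j_l})$ over tuples. This is constant on $S$ and deviates by at most $0.06\varrho$. Lemma 4.2 therefore gives an agent $0$ with $\max U_0=1/2$.

Let $\varsigma(j)=1$ on the signals $i^{s_i}$, and $\varsigma(j)=-1$ on the other signals. Agent $s$ moves the whole weight of each auxiliary pair to the action with $r=\prod_l\varsigma(j_l)$. Put
$$\Lambda_s(x)=\frac1{2d}\sum_j\varsigma(j)e^{x_j/k}.$$
On $\mathcal F$ we have $W_s-W_0=\Lambda_s^k/100$. At the point of $S$ that pays exactly the signals $i^{s_i}$, we have $\Lambda_s=(e^{1/k}-1)/2$. Hence $\max U_s\ge1/2+2\varepsilon$ with $\varepsilon=1/(Cd^2)$.

For an auxiliary action and any $x\in\mathcal X$, the term $e^y$ is $e^{\langle x,\xi\rangle}$ times a bounded factor depending only on $r$, $x_{\mathsf h}$ and $x_{\mathsf l}$. The changes in $Z$, $Zq_{\mathsf h}$ and $Zq_{\mathsf l}$ are thus bounded multiples of $\Lambda_s^k$. The change in the signal coordinates of $Zq$ is a bounded multiple of $\nabla(\Lambda_s^k)$. Since $|\Lambda_s|\le1$ and $\|\nabla\Lambda_s\|_1\le e/k$,
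$$\|q_s(x)-q_0(x)\|_1\le Cd^{-2}|\Lambda_s(x)|^{k-1}.$$
For fixed $x$, $\Lambda_s(x)$ is an average of $d$ independent, bounded, centered variables. Hoeffding's inequality lets us take $\pi=Cd^{-2-(k-1)/2}$. Then (13) tends to zero for $R\le m^{k/2}$.

*Parts (ii) and (iii).* Let $\bar u$ be uniform on all signals, and let $u_s$ be uniform on the signals $i^{s_i}$. Agent $s$ has the following three actions. Agent $0$ has only $a_1$ and $a_3$, with the same shocks on those two.

| Action | Outcome distribution | Cost |
|---|---|---|
| $a_1$ | $\frac12\bar u+0.4e_{\mathsf h}+0.1e_{\mathsf l}$ | $0$ |
| $a_2$ | $\frac12u_s+0.45e_{\mathsf h}+0.05e_{\mathsf l}$ | $0.017$ |
| $a_3$ | $\frac12\bar u+0.5e_{\mathsf h}$ | $0.03$ |

In both parts, with probability at least $24/25$, all pairwise differences between the three utility shocks are below $0.003$.

If $x_{\mathsf h}\ge0.2$, then $U_0(x)\le0.4$. Otherwise $a_3$ trails $a_1$ by at least $0.01$ before the shocks. Thus $\max U_0\le0.4+0.1/25$.

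Now pay $0.08$ on each signal $i^{s_i}$ and nothing elsewhere. Then $a_2$ leads by $0.003$ before the shocks and gives the principal $0.41$. Every action gives at least $0.38$. Hence $\max U_s\ge0.41-0.03/25\ge\max U_0+2/500$.

For fixed $x$, the unperturbed utility of $a_2$ minus the average of those of $a_1$ and $a_3$ is
$$\frac1{4d}\sum_is_i(x_{i^+}-x_{i^-})-0.002.$$
By Hoeffding's inequality, this is at most $-0.001$ except for a fraction $e^{-\Omega(d)}$ of the vectors $s$. In that case the logit agent plays $a_2$ with probability at most $e^{-0.001\beta}$. The agent of part (iii) never plays it, because the shock on $a_2$ is the average of the other two.

Agents $s$ and $0$ act identically unless $a_2$ is played. We may therefore take $\pi=2e^{-\Omega(d)}+2e^{-0.001\beta}$ in part (ii), and $\pi=2e^{-\Omega(d)}$ in part (iii). The bound (13) completes the proof. ∎
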